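# A Phase Transition in the Size of Bayesian Coresets for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is a small weighted subset of the data whose posterior is close to the full posterior. Coresets are meant in particular for models with non-Gaussian posteriors, such as mixtures. However, the known lower bounds for arbitrary constructions only require as many points as there are parameters. We determine the exponent of the optimal size in a basic singular model, a two-component Gaussian mixture whose second component is redundant. With $n$ observations in dimension $d=(\log n)^{\gamma+o(1)}$, the smallest coreset with bounded symmetrized Kullback–Leibler error has size $n^{o(1)}$ if $\gamma\le1$, size $n^{1-1/\gamma+o(1)}$ if $1<\gamma<2$, and size $n^{1-o(1)}$ if $\gamma>2$. The lower bounds cover every subset and all nonnegative weights. The upper bound follows from a non-asymptotic inequality, valid without convexity or identifiability, for subsampling weights that are exact on a space of control variates. In the same model, $n^{o(1)}$ empirical moments determine the posterior up to a vanishing total variation error. Small approximately sufficient statistics therefore do not imply small coresets.

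## 1 Introduction

Most algorithms for Bayesian inference evaluate the likelihood many times, at a cost proportional to the number $n$ of observations. Bayesian coresets reduce this cost by replacing the data, once and for all, with a weighted subset. Since the model itself is kept, the method is expected to work when Gaussian approximations do not. This paper asks how much compression is possible in such a case and answers the question for a Gaussian mixture.

**The coreset framework.** Bayesian coresets were introduced in [14] and developed in [9, 20]. In exponential families and in smooth, strongly log-concave models, $O(\log n)$ uniformly drawn points with optimized weights are enough [20]. The most general theory is due to Campbell [8], who takes as the goal a bounded Kullback–Leibler (KL) error and includes multimodal and unidentifiable models. He shows that plain importance weights need a number of points proportional to $n$. Optimized weights need only $\mathrm{polylog}(n)$ points, provided that a subexponentiality condition and an alignment condition hold.

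For arbitrary constructions, the available lower bounds are of the order of the parameter dimension [8, 19]. To our knowledge, it has been open whether a smooth, well-specified model with $\mathrm{polylog}(n)$ parameters can force every coreset to have polynomial size.

**Singular models.** In a mixture with more components than the data require, the location of a superfluous component is not identifiable. The basic example is a standard Gaussian contaminated by a shifted copy [12, 22]. Gaussian mixtures have coresets of size polynomial in the dimension and independent of $n$ when the aim is a multiplicative approximation of the log-likelihood [18]. Such a guarantee allows additive errors of order $n$ and does not control the posterior.

**Control variates.** A Monte Carlo rule can be reweighted so as to integrate a given space of functions exactly. The weights are then shared by all integrands, and the error depends only on the part of the integrand lying outside that space [21, 17]. We apply this principle to the log-likelihoods, viewed as a family of integrands indexed by the parameter. Coreset weights must be nonnegative, so we obtain them by a rounding argument close to balanced sampling [10] and to the rounding of Bansal [3]. Control variates for log-likelihoods are also used in subsampling MCMC [4], where they enter the target as additional terms.

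**Main result.** Consider the model $(1-\alpha)\mathcal N(0,I_d)+\alpha\mathcal N(\mu,I_d)$, with uniform priors on $\alpha\in[0,1/2]$ and on the unit vector $\mu$. Let the data be drawn from $\mathcal N(0,I_d)$. For $d=(\log n)^{\gamma+o(1)}$ and any fixed tolerance on the symmetrized KL divergence, the optimal size is as follows.

| Dimension | Optimal coreset size |
|---|---|
| $0\le\gamma\le1$ | $n^{o(1)}$ |
| $1<\gamma<2$ | $n^{1-1/\gamma+o(1)}$ |
| $\gamma>2$ | $n^{1-o(1)}$ |

The exponent rises continuously from $0$ to $1/2$ and then jumps to $1$. In the last two regimes, a bound of the order of the dimension would only be polylogarithmic. The proofs combine the rounding argument, hypercontractivity on the sphere and a restricted isometry property of spherical harmonics at random points.

**Outline.** Section 2 defines the problem and Section 3 constructs the weights. Section 4 states the results, and Section 5 discusses their limits. Proofs are given in the appendices.

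## 2 Preliminaries on Bayesian coresets

**Weighted posteriors.** Let $\pi_0$ be a prior on $\Theta$ and let $\ell_1,\dots,\ell_n$ be the log-likelihoods of the observations, up to constants. For $w\in[0,\infty)^n$, put

$$
L_w=\sum_{i=1}^n w_i\ell_i,\qquad Z_w=\int e^{L_w}\,d\pi_0,\qquad d\pi_w=Z_w^{-1}e^{L_w}\,d\pi_0 .
$$

The index is dropped when all weights equal one, so $\pi$ is the posterior. We write $\|w\|_0$ for the number of nonzero weights and $W=\sum_i w_i$ for the total weight. The error of $w$ is

$$
J(w)=\mathrm{KL}(\pi\|\pi_w)+\mathrm{KL}(\pi_w\|\pi).
$$

The total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$.

**Definition 1 (Optimal size).** For $\varepsilon>0$, let $m_n(\varepsilon)$ be the smallest positive integer $m$ such that some $w\in[0,\infty)^n$ satisfies $\|w\|_0\le m$ and $J(w)\le\varepsilon$.

The weights may depend on the whole data set, with no limit on computation.

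**The mixture model.** Let $d\ge2$ and $\Theta=[0,1/2]\times\mathbb S^{d-1}$. The prior is the product of the uniform distribution on $[0,1/2]$ and the uniform distribution $\sigma$ on the sphere. Under $P_\theta$, with $\theta=(\alpha,\mu)$, the observations $X_1,\dots,X_n$ are independent with law $(1-\alpha)\mathcal N(0,I_d)+\alpha\mathcal N(\mu,I_d)$. We may take

$$
\ell_i(\theta)=\log\bigl(1+\alpha s_i(\mu)\bigr),\qquad s_i(\mu)=e^{\mu^\top X_i-1/2}-1. \tag{1}
$$

Unless stated otherwise, the data are drawn with $\alpha=0$. We often use the rescaled coordinate $t=\alpha\sqrt n$.

Limits are taken as $n\to\infty$, with $d=d_n$. "With high probability" means with probability tending to one. Every $o(1)$ in an exponent is deterministic and independent of $w$ and $\theta$.

## 3 Combining subsampling with control variates

**Balanced weights.** Attach to observation $i$ a vector of control variates $h_i\in\mathbb R^k$ and an inclusion probability $q_i\in(0,1]$. Importance sampling uses the weights $w_i=x_i/q_i$, where $x_i$ is a Bernoulli variable with mean $q_i$. We instead choose $x$ in the polytope

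$$
\mathcal P=\Bigl\{x\in[0,1]^n:\ \sum_i x_i=\sum_i q_i,\quad \sum_i \frac{x_i}{q_i}h_i=\sum_i h_i\Bigr\},
$$

which contains $q$. Let $F\subset\mathbb R^n$ be a nonempty finite set of vectors whose sums are to be preserved approximately. For $\lambda>0$, define

$$
\Phi_z(x)=e^{-\lambda\sum_i z_i}\prod_{i=1}^n\Bigl(1+x_i\bigl(e^{2\lambda z_i/q_i}-1\bigr)\Bigr)^{1/2}.
$$

The balanced weights are

$$
w_i=\frac{x_i}{q_i},\qquad\text{where}\quad x\in\operatorname*{arg\,min}_{x\in\mathcal P}\ \Bigl\{\sum_{z\in F\cup(-F)}\Phi_z(x)-\frac{\|x\|^2}{n}\Bigr\}. \tag{2}
$$

**Quadrature rule.** Because of the square root in $\Phi_z$, the objective has many directions of negative curvature. A minimizer can therefore have only few coordinates strictly between $0$ and $1$.

**Proposition 1 (Sparse quadrature rule).** *Let $v,b>0$ satisfy $\sum_i z_i^2/q_i\le v$ and $\max_i|z_i|/q_i\le b$ for all $z\in F$. Let $H\ge\log(3|F|)$ and $\lambda=\min\{\sqrt{H/(2v)},\,1/(2b)\}$. Then the weights (2) satisfy $0\le w_i\le 1/q_i$, $\sum_iw_ih_i=\sum_ih_i$, and*

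$$
\|w\|_0\le\sum_iq_i+2k+2,\qquad \max_{z\in F}\Bigl|\sum_i(w_i-1)z_i\Bigr|\le\sqrt{8vH}+2bH .
$$

Thus exactness on $k$ control variates costs $2k+2$ additional points, and the error retains the Bernstein form of independent sampling. Guarantees of this type are known from [3]. We include a short direct proof.

## 4 Theoretical properties of Bayesian coresets

We begin with an upper bound for a general model. The first condition separates the part of the log-likelihood that is summed exactly from a residual.

**Assumption 1 (Control variates).** There is a map $\beta:\Theta\to\mathbb R^k$ such that $\ell_i(\theta)=\beta(\theta)^\top h_i+r_i(\theta)$ for all $i$ and $\theta$.

Larger errors can be tolerated in the tails of the posterior. This is expressed through an envelope.

**Assumption 2 (Envelope).** The function $V:\Theta\to[1,\infty)$ satisfies $\int e^{V}d\pi\le9$.

The last condition concerns the normalized residuals $z_i(\theta)=r_i(\theta)/V(\theta)$.

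**Assumption 3 (Residuals).** There are $v,b>0$ such that $\sum_iz_i(\theta)^2/q_i\le v$ and $\max_i|z_i(\theta)|/q_i\le b$ for all $\theta$. There are a finite set $\Theta_0\subset\Theta$ and $\eta\ge0$ such that each $\theta$ has some $\theta'\in\Theta_0$ with $\sum_i|z_i(\theta)-z_i(\theta')|/q_i\le\eta$.

**Theorem 1 (Error of balanced coresets).** *Under Assumptions 1, 2 and 3, let $H=\log(3|\Theta_0|)$ and $\tau=\eta+\sqrt{8vH}+2bH$. If $\tau\le1/2$, there is $w\in[0,\infty)^n$ with*

$$
\|w\|_0\le\sum_iq_i+2k+2\qquad\text{and}\qquad J(w)\le60\,\tau^2 .
$$

Our main result applies this inequality to the mixture model and gives matching lower bounds.

**Theorem 2 (Coresets for the mixture model).** *Consider model (1).*

*(a) Let $1<\gamma<2$, $0<\delta<1/\gamma$ and $d\le(\log n)^\gamma$. With high probability, there is $w\ge0$ with $\|w\|_0\le n^{1-1/\gamma+\delta}$ and $J(w)\le n^{-\delta+o(1)}$.*

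*(b) Let $1<\gamma<2$, $\delta>0$ and $d=(\log n)^{\gamma+o(1)}$. Then, in probability,*

$$
\inf\bigl\{\mathrm{KL}(\pi\|\pi_w):\ w\ge0,\ \|w\|_0\le n^{1-1/\gamma-\delta}\bigr\}\to\infty .
$$

*(c) Let $d\ge2\log^2n$. Then, in probability,*

$$
\inf\bigl\{\mathrm{TV}(\pi,\pi_w):\ w\ge0,\ \|w\|_0\le (n/d)\,e^{-6\sqrt{\log n}}\bigr\}\to1 .
$$

*Consequently, if $d=(\log n)^{\gamma+o(1)}$, then for every fixed $\varepsilon>0$, in probability,*

$$
\frac{\log m_n(\varepsilon)}{\log n}\to
\begin{cases}0&\text{if }0\le\gamma\le1,\\ 1-1/\gamma&\text{if }1<\gamma<2,\\ 1&\text{if }\gamma>2.\end{cases}
$$

**Remark 1 (The two obstructions).** To reproduce the curvature of the log-posterior in $\alpha$, a coreset needs total weight at least $n^{1-o(1)}$. Its weighted average of the scores $s_i(\mu)$ must then be of order $n^{-1/2+o(1)}$, on average over $\mu$. For $1<\gamma<2$, this requires about as many points as there are polynomials of degree $\log n/\log d$. For $\gamma>2$, the redundant component can fit a single heavily weighted observation, which creates a spurious mode.

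**Remark 2 (Weak components).** For $\alpha=O(n^{-1/2})$, the likelihood ratio $e^{L(\theta)}$ has bounded second moment $(1+\alpha^2(e-1))^n$. By the Cauchy–Schwarz inequality, Theorem 2 therefore also holds for data drawn from such a $P_\theta$.

The lower bounds do not come from a lack of redundancy in the data. The model has polynomial approximately sufficient statistics, of the kind used for generalized linear models in [13].

**Proposition 2 (Small summaries).** *In model (1), suppose that $d\to\infty$ and $d\le(\log n)^\gamma$ for some $\gamma<\infty$. There is a distribution $\tilde\pi$, depending on the data only through $\exp\{O((\log\log n)^2)\}$ empirical moments, such that $\mathrm{TV}(\pi,\tilde\pi)\to0$ in probability.*

For instance, when $d=\lceil\log^3n\rceil$, the posterior can be recovered from $n^{o(1)}$ moments. Yet every weighted subset of $n^{0.99}$ observations gives a posterior at total variation distance $1-o(1)$ from it.

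## 5 Discussion

One redundant mixture component is enough to make Bayesian coresets polynomially large, even in polylogarithmic dimension. For $\gamma<2$, uniform subsampling balanced on polynomial control variates attains the optimal exponent. For $\gamma>2$, no construction reduces the data by a polynomial factor.

Several questions remain. The critical case $\gamma=2$ is only partly covered, by Theorem 2(c). For $1<\gamma<2$, the lower bound concerns the forward divergence, and hence $J$, but not the reverse divergence alone. Theorem 1 is an existence statement, and we make no claim about the cost of solving (2). Finally, the lower bounds are for subsets of the data and do not address synthetic points as in [19].

---

# Supplementary material

Appendix A contains tools on orthogonal polynomials and random vectors. Appendix B describes the posterior of the mixture model. Appendix C proves the results of Sections 3 and 4.

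## A Auxiliary results

### A.1 Hermite polynomials and spherical harmonics

The Hermite polynomials are defined by $e^{uz-u^2/2}=\sum_{j\ge0}\mathrm{He}_j(z)u^j/j!$. They are orthogonal under $\mathcal N(0,1)$, with squared norms $j!$. For $K\ge1$, write

$$
e^{z-1/2}-1=P_K(z)+\rho_K(z),\qquad P_K=\sum_{j=1}^K\frac{\mathrm{He}_j}{j!}.
$$

Under $\mathcal N(0,1)$ we have $\mathbb E\rho_K^2=\sum_{j>K}1/j!\le1/K!$. Also $\rho_K'=\sum_{j\ge K}\mathrm{He}_j/j!$. Cauchy's estimate gives

$$
|\mathrm{He}_j(z)|/j!\le u^{-j}e^{u|z|+u^2/2}\qquad(u>0). \tag{3}
$$

Let $\mathcal H_K\subset L^2(\sigma)$ be the space of spherical harmonics of degree $K$, let $D$ be its dimension and let $\Pi$ be the orthogonal projection onto it. For a unit vector $e$, define $Y(e)\in\mathcal H_K$ by $\langle Y(e),y\rangle=y(e)/\sqrt D$ for all $y\in\mathcal H_K$.

**Lemma 1 ([15, 5]).**

*(i) We have $\|Y(e)\|_2=1$ and $D\ge\binom{d+K-2}{K}\ge(d-1)^K/K!$.*

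*(ii) For $r>0$, the projection of $\mu\mapsto \exp(r\mu^\top e)$ onto $\mathcal H_K$ is $c_K(r)\sqrt D\,Y(e)$, where*

$$
c_K(r)=\sum_{j\ge0}\frac{\Gamma(d/2)\,(r/2)^{K+2j}}{j!\,\Gamma(K+j+d/2)}\ge\Bigl(\frac r{d+2K}\Bigr)^K .
$$

*(iii) For $p\ge2$ and $y\in\mathcal H_K$, we have $\|y\|_p\le(p-1)^{K/2}\|y\|_2$.*

Parts (i) and (ii) are the dimension, addition and Funk–Hecke formulas. The inequality in (ii) keeps only the term $j=0$. Part (iii) is Beckner's hypercontractive inequality.

### A.2 Sparse sums of independent unit vectors

Restricted isometry properties for independent columns are established in [2, 11], and the reduction to indicator vectors appears in [6, 7]. The following version has an elementary proof.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent unit vectors in a Euclidean space such that $\mathbb P(|\langle Y_i,y\rangle|>\zeta\|y\|)\le n^{-3}$ for all $i$ and $y$. Let $m\ge1$ satisfy $16\zeta\sqrt m\log(em)\le1$. With probability at least $1-1/(n-1)$, every $u\in[0,\infty)^n$ with $\|u\|_0\le m$ satisfies*

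$$
\Bigl\|\sum_iu_iY_i\Bigr\|^2\ge\frac12\|u\|^2 .
$$

*Proof.* Write $Y_S=\sum_{i\in S}Y_i$ and $Y_u=\sum_iu_iY_i$. Fix disjoint sets $S,T$ of the same size $s\ge1$. Conditionally on $Y_T$, the probability that $|\langle Y_i,Y_T\rangle|>\zeta\|Y_T\|$ for all $i\in S$ is at most $n^{-3s}$. There are at most $n^{2s}$ such pairs. Hence, outside an event of probability $\sum_{s\ge1}n^{-s}=1/(n-1)$,

$$
\min_{i\in S}|\langle Y_i,Y_T\rangle|\le\zeta\|Y_T\|\quad\text{for all disjoint }S,T\text{ with }|S|\ge|T|\ge1. \tag{4}
$$

Let $\omega$ be the maximum of $|\langle Y_S,Y_T\rangle|/\sqrt{|S||T|}$ over disjoint nonempty sets of size at most $m$. Take a maximizing pair with $|S|\ge|T|$. Comparing $S$ with $S\setminus\{i\}$ shows that, for every $i\in S$,

$$
|\langle Y_i,Y_T\rangle|\ge\omega\sqrt{|T|}\bigl(\sqrt{|S|}-\sqrt{|S|-1}\bigr)\ge\frac{\omega\sqrt{|T|}}{2\sqrt m}.
$$

If $T'$ is a uniformly random subset of $T$, then $\|Y_T\|^2-|T|=4\,\mathbb E_{T'}\langle Y_{T'},Y_{T\setminus T'}\rangle\le2\omega|T|$. By (4), we obtain $\omega\le2\zeta\sqrt m\sqrt{1+2\omega}$. Since $\zeta\sqrt m\le1/4$, this forces $\omega\le1$ and then $\omega\le4\zeta\sqrt m$.

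For $u\ge0$ with at most $m$ nonzero entries $u_{(1)}\ge u_{(2)}\ge\cdots$, the Cauchy–Schwarz inequality gives

$$
\int_0^\infty\sqrt{\#\{i:u_i>x\}}\,dx=\sum_{j\le m}u_{(j)}\bigl(\sqrt j-\sqrt{j-1}\bigr)\le\|u\|\sqrt{\log(em)} .
$$

Integrating over level sets, we find $|\langle Y_{u'},Y_{u''}\rangle|\le\omega\log(em)\|u'\|\|u''\|$ for any two such vectors with disjoint supports. Split the support of $u$ uniformly at random to write $u=u'+u''$. Then $\|u'\|\|u''\|\le\|u\|^2/2$, and so

$$
\bigl|\|Y_u\|^2-\|u\|^2\bigr|=4\,|\mathbb E\langle Y_{u'},Y_{u''}\rangle|\le2\omega\log(em)\|u\|^2\le\|u\|^2/2. \qquad\square
$$

## B Additional properties of the mixture posterior

Since $\alpha s_i\ge-1/2$, we have

$$
|\ell_i-\alpha s_i|\le\alpha^2s_i^2,\qquad -\partial_t^2L_w=\frac1n\sum_i\frac{w_is_i^2}{(1+\alpha s_i)^2}. \tag{5}
$$

In particular, $L_w$ is concave in $t$ and vanishes at $t=0$.

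Call $\mu$ *balanced* if $\mu^\top X_i\le0$ for at least $n/4$ indices. Call it *regular* if, in addition, $\max_i\mu^\top X_i\le1+2\sqrt{\log n}$. When $\mu^\top X_i\le0$, we have $s_i\le e^{-1/2}-1$ and $1+\alpha s_i\le1$. Thus (5) gives

$$
-\partial_t^2L\ge1/27\qquad\text{if $\mu$ is balanced}, \tag{6}
$$

$$
-\partial_t^2L_w\le\kappa_w:=11\,e^{4\sqrt{\log n}}\,W/n\qquad\text{if $\mu$ is regular}. \tag{7}
$$

### B.1 Localization

Put $T_n=\sqrt{2d}+2\sqrt{\log n}$.

**Lemma 3.** *If $d\to\infty$, then the following hold in probability.*

*(i) $\sqrt nZ\to\infty$.*

*(ii) For each fixed $T$, the posterior probability of each of the sets $\{\mu\text{ regular}\}$, $\{t\le T_n\}$ and $\{T\le t\le\sqrt n/2-T\}$ tends to one.*

*(iii) $\sqrt nZ=O_P(T_n)$.*

*Proof.* (i) Fix $T>0$ and let $\bar Z$ be the prior average of $e^L$ conditionally on $t\le T$. Then $\mathbb E\bar Z=1$. Since $\mathbb E[s_i(\mu)s_i(\mu')]=e^{\mu^\top\mu'}-1$, bounded convergence gives

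$$
\mathbb E\bar Z^2\le\iint\exp\bigl(T^2|e^{\mu^\top\mu'}-1|\bigr)\,d\sigma(\mu)\,d\sigma(\mu')\to1 .
$$

So $\bar Z\to1$ in probability. As $\sqrt nZ\ge2T\bar Z$ and $T$ is arbitrary, (i) follows.

(ii) We use the change of measure known as planting; see for instance [1]. For a data-dependent set $E\subset\Theta$, Fubini's theorem gives

$$
\mathbb E[Z\pi(E)]=\int P_\theta(\theta\in E)\,d\pi_0(\theta). \tag{8}
$$

By (i), $\pi(E)\to0$ in probability whenever the right side is $O(n^{-1/2})$. This applies to the two boundary strips, whose total prior mass is $4T/\sqrt n$.

Under $P_\theta$, the variables $\mu^\top X_i$ are independent. Each is the sum of a Bernoulli($\alpha$) variable and an independent standard Gaussian. It is nonpositive with probability at least $0.32$, and it exceeds $1+2\sqrt{\log n}$ with probability at most $n^{-2}$. By Hoeffding's inequality and a union bound, $\mu$ fails to be regular with probability $O(1/n)$.

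These variables are also sub-Gaussian with variance factor $5/4$. The sample mean $\bar X$ therefore satisfies

$$
P_\theta\bigl(\sqrt n\,\mu^\top\bar X<t-2\sqrt{\log n}\bigr)\le1/n.
$$

By (8), the posterior concentrates on $t\le\sqrt n\|\bar X\|+2\sqrt{\log n}$. Finally, $n\|\bar X\|^2\le2d$ with high probability.

(iii) By (8), $\mathbb E[Z\pi(t\le T_n)]\le2T_n/\sqrt n$. Apply Markov's inequality and (ii). $\square$

### B.2 Total weight of a coreset

Put $W_n=ne^{-5\sqrt{\log n}}$.

**Lemma 4.** *If $d\to\infty$, then $\inf\{\mathrm{TV}(\pi,\pi_w):w\ge0,\ W\le W_n\}\to1$ in probability.*

*Proof.* Let $\bar t(\mu)$ be the mean of $t$ given $\mu$ under $\pi$. For regular $\mu$, the conditional variance is at most $27$, by (6) and the Brascamp–Lieb inequality [16]. Fix $M>1$ and define

$$
E=\bigl\{\mu\text{ regular},\ \ |t-\bar t(\mu)|\le M,\ \ M^2\le\bar t(\mu)\le\sqrt n/2-M^2\bigr\}.
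$$

Chebyshev's inequality and Lemma 3(ii) with $T=2M^2$ give $\pi(E)\ge1-27/M^2-o_P(1)$.

If $W\le W_n$, then $\kappa_w\le11e^{-\sqrt{\log n}}$. Fix a value of $\mu$ occurring in $E$. For large $n$, on the window $|t-\bar t(\mu)|\le M^2$, the function $L_w$ lies between its tangent at $\bar t(\mu)$ and that tangent minus one.

Translate the interval $|t-\bar t(\mu)|\le M$ by nonnegative multiples of $2M$, in a direction in which the tangent does not decrease. At least $(M-1)/2$ of these intervals lie in the window, and their interiors are disjoint. Under $\pi_w(\cdot\mid\mu)$, each has at least $1/e$ times the mass of the original interval. Hence $\pi_w(E)\le2e/(M-1)$. Since $M$ is arbitrary, the lemma follows. $\square$

### B.3 Uniform bounds in moderate dimension

For $\gamma>1$ and $d\le(\log n)^\gamma$, put $R=2(\log n)^{\gamma/2}$. Gaussian concentration gives

$$
\mathbb P\bigl(\max_i\|X_i\|>R\bigr)\le ne^{-R^2/8}\to0 . \tag{9}
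$$

**Lemma 5.** *Let $1<\gamma<2$, $d\le(\log n)^\gamma$ and $\Lambda=e^{2R}=n^{o(1)}$. With high probability, every $\mu$ is balanced and satisfies $\max_i|s_i(\mu)|\le\Lambda$ and $|\sum_is_i(\mu)|\le\Lambda\sqrt n$.*

*Proof.* The first claim follows from the Vapnik–Chervonenkis inequality for halfspaces, since $d\log n=o(n)$. The second follows from (9).

For the third, the variables $s_i(\mu)\mathbf 1\{|\mu^\top X_i|\le R\}$ are bounded by $e^R$. Their mean is at most $1/n$ in absolute value, by the Cauchy–Schwarz inequality and $R^2/\log n\to\infty$. By Hoeffding's inequality, their sum deviates from its mean by more than $\Lambda\sqrt n/2$ with probability at most $2\exp(-e^{2R}/8)$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^d$ points. When $\max_i\|X_i\|\le R$, the truncation is inactive, and moving to the nearest net point changes the sum by at most $Re^R$. $\square$

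## C Proofs of the main results

### C.1 Proof of Proposition 1

The bounds on $w_i$ and the exactness property hold because $x\in\mathcal P$.

**Size.** Let $I=\{i:0<x_i<1\}$. For $z\in F\cup(-F)$, put $y_i=2\lambda z_i/q_i$ and define $u_z\in\mathbb R^I$ by

$$
u_{z,i}=\frac{e^{y_i}-1}{1+x_i(e^{y_i}-1)}.
$$

The Hessian of the objective in the coordinates $I$ equals $(G-2B)/4$, where

$$
G=\sum_z\Phi_z(x)u_zu_z^\top,\qquad B=\operatorname{diag}(G)+\frac4n\,\mathrm{Id}.
$$

At a minimizer, this quadratic form is nonnegative on the directions that preserve the $k+1$ linear constraints. The positive semidefinite matrix $B^{-1/2}GB^{-1/2}$ thus has at least $|I|-k-1$ eigenvalues that are at least $2$. Its trace is at most $|I|$, so $|I|\le2k+2$. At most $\sum_iq_i$ coordinates of $x$ equal one, which gives the bound on $\|w\|_0$.

**Error.** By convexity of the exponential, $1+x_i(e^{y_i}-1)\ge e^{x_iy_i}$. Hence $\Phi_z(x)\ge\exp\{\lambda\sum_i(w_i-1)z_i\}$. Since $|y_i|\le1$,

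$$
\Phi_z(q)\le\exp\Bigl\{\sum_i\frac{q_i}2(e^{y_i}-1-y_i)\Bigr\}\le\exp\Bigl\{\sum_i\frac{q_iy_i^2}2\Bigr\}\le e^{2\lambda^2v}.
$$

Comparing the objective at $x$ and at $q$ yields $\sum_z\Phi_z(x)\le2|F|e^{2\lambda^2v}+1\le e^{H+2\lambda^2v}$. Each error is therefore at most $H/\lambda+2\lambda v\le\sqrt{8vH}+2bH$. $\square$

### C.2 Proof of Theorem 1

Apply Proposition 1 with $F=\{z(\theta):\theta\in\Theta_0\}$. By exactness, $\Delta:=L_w-L=V\sum_i(w_i-1)z_i$. As $|w_i-1|\le1/q_i$, Assumption 3 gives $|\Delta|\le\tau V$ on all of $\Theta$.

For $u\in[0,1]$, let $\nu_u$ be the distribution proportional to $e^{u\Delta}\pi$. Then

$$
J(w)=\int\Delta\,d\nu_1-\int\Delta\,d\nu_0=\int_0^1\operatorname{Var}_{\nu_u}(\Delta)\,du\le\tau^2\,\frac{\int V^2e^{V/2}d\pi}{\int e^{-V/2}d\pi}.
$$

The numerator is at most $20$, because $V^2e^{-V/2}\le16/e^2$. The denominator is at least $1/3$, by Jensen's inequality. $\square$

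### C.3 Proof of Theorem 2(a)

In this subsection and the next, let

$$
K=\Bigl\lceil\frac{\log n}{\gamma\log\log n}\Bigr\rceil .
$$

Each of $K!$, $K^K$ and $(\log n)^K$ equals $n^{1/\gamma+o(1)}$, whereas $(\log\log n)^K=n^{o(1)}$. We work on the events of (9) and Lemma 5 that have high probability.

**Step 1: Control variates.** Let $h_i$ list the monomials of $X_i$ of degree at most $K$. Their number is

$$
k=\binom{d+K}K\le\Bigl(\frac{e(d+K)}K\Bigr)^K\le n^{1-1/\gamma+o(1)}.
$$

The term $\alpha P_K(\mu^\top X_i)$ has the form $\beta(\theta)^\top h_i$. By (5), the residual $r_i=\ell_i-\alpha P_K(\mu^\top X_i)$ satisfies

$$
|r_i(\theta)|\le\frac t{\sqrt n}\,|\rho_K(\mu^\top X_i)|+\frac{t^2\Lambda^2}n . \tag{10}
$$

**Step 2: Envelope.** By Lemma 5 and (6), $\partial_tL\le\Lambda-t/27$ for all $\mu$. Let $\xi\sim\mathcal N(27\Lambda,27)$. The ratio of the posterior density of $t$ given $\mu$ to the density of $\xi$ is nonincreasing on $[0,\infty)$. Hence $t$ is stochastically dominated by $\xi$ conditioned on $\xi\ge0$. For large $n$, it follows that

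$$
\int e^{t^2/\Lambda^3}d\pi\le2\,\mathbb Ee^{\xi^2/\Lambda^3}\le3.
$$

Assumption 2 thus holds with $V=1+t^2/\Lambda^3$.

**Step 3: Size of the residuals.** Apply (3) with $u=K/R$. For large $n$, we have $u\ge2$ because $\gamma<2$, and $u^2\le K$ because $\gamma>1$. Summing over $j\ge K$ gives

$$
\sup_{|z|\le R}\max\{|\rho_K(z)|,|\rho_K'(z)|\}\le2(e^2R/K)^K=n^{1/2-1/\gamma+o(1)}\le1 . \tag{11}
$$

For fixed $\mu$, the variables $\rho_K(\mu^\top X_i)^2\mathbf 1\{|\mu^\top X_i|\le R\}$ lie in $[0,1]$ and have mean at most $1/K!$. By Chernoff's bound, their sum exceeds $2n/K!+x$ with probability at most $e^{-x}$. Take $x=2d\log(3n)$ and a union bound over a $1/n$-net. By (11), moving to the nearest net point changes the sum by at most $2R$. So, with high probability,

$$
\sup_\mu\sum_i\rho_K(\mu^\top X_i)^2\le n^{1-1/\gamma+o(1)} . \tag{12}
$$

**Step 4: Conclusion.** Take $q_i=n^{-1/\gamma+\delta}/2$. Both $t/V$ and $t^2/V$ are at most $\Lambda^3$, so (10) gives

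$$
|z_i(\theta)|\le n^{o(1)}\bigl(n^{-1/2}|\rho_K(\mu^\top X_i)|+n^{-1}\bigr).
$$

By (11) and (12), the first part of Assumption 3 holds with $v,b\le n^{-\delta+o(1)}$.

On $[0,1/2]\times\{\|\mu\|\le1\}$, the functions $r_i$ and their first derivatives in $(\alpha,\mu)$ are bounded by $n^{o(1)}$, and $|\partial_\alpha(1/V)|\le\sqrt n$. Each $z_i$ is therefore $n^2$-Lipschitz. An $n^{-5}$-net $\Theta_0$ of $\Theta$ gives $\eta\le1/n$ and $H=O(d\log n)$.

Thus $\tau\le n^{-\delta/2+o(1)}$, and $\sum_iq_i+2k+2\le n^{1-1/\gamma+\delta}$ for large $n$. Theorem 1 completes the proof. $\square$

### C.4 Proof of Theorem 2(b)

Fix $M>0$ and put $m=n^{1-1/\gamma-\delta}$. By decreasing $\delta$, we may assume that $m\ge1$. Apply Lemma 5 with some $\gamma'\in(\gamma,2)$, and let $\Lambda=n^{o(1)}$ be the resulting bound. With high probability, we also have $\sqrt nZ\le\Lambda$, by Lemma 3(iii), and $\min_i\|X_i\|\ge\sqrt d/2$, because $d/\log n\to\infty$. None of the events used in this proof depends on $w$.

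Suppose that $w\ge0$ satisfies $\|w\|_0\le m$ and $\mathrm{KL}(\pi\|\pi_w)\le M$. The Bretagnolle–Huber inequality gives $\mathrm{TV}(\pi,\pi_w)\le1-e^{-M}/2$. By Lemma 4, with high probability every such $w$ has $W>W_n=n^{1-o(1)}$. We derive incompatible bounds on the weighted score

$$
A(\mu)=\sum_iw_is_i(\mu).
$$

**Step 1: The weighted score is small in $L^1(\sigma)$.** Put $c=\log(Z_w/Z)$. Since $\log x\le x/e$,

$$
\int|L_w-L-c|\,d\pi=\mathrm{KL}(\pi\|\pi_w)+2\int\Bigl(\log\frac{d\pi_w}{d\pi}\Bigr)_+d\pi\le M+1 .
$$

For $t\le1/\Lambda$, (5) and Lemma 5 give $|L|\le2$ and $|L_w-tA/\sqrt n|\le W/n$. On this region, the density of $\pi$ with respect to $dt\,d\sigma$ is $2e^L/(\sqrt nZ)\ge1/(4\Lambda)$. Therefore

$$
\int\!\!\int_0^{1/\Lambda}\Bigl|\frac{tA(\mu)}{\sqrt n}-c\Bigr|\,dt\,d\sigma(\mu)\le4\Lambda(M+1)+2+\frac Wn .
$$

Whatever the value of $c$, the inner integral is at least $|A(\mu)|/(4\Lambda^2\sqrt n)$. Since $W\ge n^{1-o(1)}$, we conclude that $\|A\|_1\le Wn^{-1/2+o(1)}$.

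**Step 2: Its component of degree $K$ is small in $L^2(\sigma)$.** Let $p=\log\log n$, with conjugate exponent $p'$. By Hölder's inequality and Lemma 1(iii),

$$
\|\Pi A\|_2^2=\langle A,\Pi A\rangle\le\|A\|_{p'}\,p^{K/2}\|\Pi A\|_2 .
$$

Moreover, $\|A\|_{p'}\le\|A\|_1^{1-1/p}\|A\|_\infty^{1/p}$ and $\|A\|_\infty\le W\Lambda$. Both $p^{K/2}$ and $n^{1/p}$ are $n^{o(1)}$, so

$$
\|\Pi A\|_2^2\le W^2n^{-1+o(1)} . \tag{13}
$$

**Step 3: Sparse weights cannot cancel this component.** Let $Y_i=Y(X_i/\|X_i\|)$. These are independent unit vectors in $\mathcal H_K$. By Lemma 1(iii) and Markov's inequality for the $p$-th moment, they satisfy the tail condition of Lemma 2 with

$$
\zeta=p^{K/2}n^{3/p}/\sqrt D=n^{o(1)}/\sqrt D.
$$

Since $d^K=n^{1+o(1)}$, Lemma 1(i) gives $D\ge n^{1-1/\gamma-o(1)}$. Hence $\zeta\sqrt m\log(em)\to0$, and the conclusion of Lemma 2 holds with high probability.

By Lemma 1(ii),

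$$
\Pi A=e^{-1/2}\sqrt D\sum_iw_i\,c_K(\|X_i\|)\,Y_i .
$$

For large $n$ we have $2K\le d$, so $c_K(\|X_i\|)\ge(4\sqrt d)^{-K}=n^{-1/2+o(1)}$. Lemma 2 and the inequality $\sum_iw_i^2\ge W^2/m$ now yield

$$
\|\Pi A\|_2^2\ge\frac D{2e}\,n^{-1-o(1)}\,\frac{W^2}m\ge W^2n^{-1+\delta-o(1)} .
$$

This contradicts (13) for large $n$. Since $M$ was arbitrary, part (b) follows. $\square$

### C.5 Proof of Theorem 2(c)

By Lemma 4, it suffices to consider weights with $W>W_n$ and $\|w\|_0\le(n/d)e^{-6\sqrt{\log n}}$. Such weights exist only if $d\le ne^{-6\sqrt{\log n}}$, which we now assume. Their largest entry $w_j$ satisfies

$$
w_j\ge\frac Wn\,d\,e^{6\sqrt{\log n}}\ge d\,e^{\sqrt{\log n}} . \tag{14}
$$

**Step 1: A spurious mode.** With high probability, $\min_i\|X_i\|\ge0.99\sqrt d$. Consider the parameters with

$$
\frac1{2n}\le\alpha\le\frac1n,\qquad\Bigl\|\mu-\frac{X_j}{\|X_j\|}\Bigr\|\le\frac12 .
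$$

Their prior mass is at least $n^{-1}5^{-d}$, because the sphere is covered by $5^d$ caps of this radius.

For these parameters, $\mu^\top X_j\ge\frac78\|X_j\|\ge1.2\log n$. Hence $\ell_j\ge\log\alpha+\mu^\top X_j-1/2\ge3$ for large $n$. Every other term satisfies $\ell_i\ge\log(1-\alpha)\ge-2/n$. It follows that $L_w\ge3w_j-2W/n\ge w_j$, and therefore

$$
Z_w\ge n^{-1}5^{-d}e^{w_j}. \tag{15}
$$

**Step 2: The bulk of $\pi$ has small mass under $\pi_w$.** Put $t_1=2\sqrt d$ and $E=\{\mu\text{ regular},\ t\le t_1\}$. For large $n$, we have $T_n\le t_1$ and $t_1\log n\le\sqrt n/2$. Lemma 3(ii) gives $\pi(E)\to1$ in probability. Fix a regular $\mu$ and distinguish two cases.

*Case 1: $\partial_tL_w\ge\kappa_wt_1\log n$ at $t=0$.* By (7), $L_w$ is nondecreasing on $[0,t_1\log n]$. Thus $\pi_w(t\le t_1\mid\mu)\le1/\log n$.

*Case 2: $\partial_tL_w<\kappa_wt_1\log n$ at $t=0$.* By concavity and (14), for all $t\le t_1$,

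$$
L_w\le\kappa_wt_1^2\log n\le44(\log n)\,e^{-2\sqrt{\log n}}\,w_j\le w_j/2 .
$$

Combining the two cases with (14) and (15), we obtain

$$
\pi_w(E)\le\frac1{\log n}+\frac{e^{w_j/2}}{Z_w}\le\frac1{\log n}+n\,5^d\exp\bigl(-d\,e^{\sqrt{\log n}}/2\bigr).
$$

The right side tends to zero and does not depend on $w$. This proves part (c).

**The limit of $\log m_n(\varepsilon)/\log n$.** For $\gamma<2$, apply part (a) with any $\gamma'\in(\max\{1,\gamma\},2)$, and let $\gamma'\downarrow\max\{1,\gamma\}$ and $\delta\downarrow0$. For $1<\gamma<2$, part (b) gives the matching lower bound. For $\gamma>2$, use part (c), the Bretagnolle–Huber inequality and the trivial bound $m_n(\varepsilon)\le n$. $\square$

### C.6 Proof of Proposition 2

We may assume that $\gamma>1$. Let $K=\lceil\log\log n\rceil$ and $v_K=\sum_{j=1}^K1/j!$. Define

$$
d\tilde\pi\propto\mathbf 1\{t\le T_n\}\exp\Bigl(\alpha\sum_iP_K(\mu^\top X_i)-\frac{n\alpha^2v_K}2\Bigr)\,d\pi_0 .
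$$

This distribution depends only on the empirical moments of degree at most $K$. There are at most $(d+1)^K=\exp\{O((\log\log n)^2)\}$ of them.

Fix $\theta$ with $t\le T_n$, and define two functions of $z\sim\mathcal N(0,1)$:

$$
g(z)=1+\alpha(e^{z-1/2}-1),\qquad\tilde g(z)=e^{\alpha P_K(z)-\alpha^2v_K/2}\,\mathbf 1\{|z|\le R\}.
$$

By (3) with $u=1/R$, we have $|\alpha P_K|\le n^{-1/2+o(1)}$ on $[-R,R]$. The probability of $|z|>R$ is smaller than any power of $1/n$. The fourth moment of $P_K$ is bounded uniformly in $K$, by Gaussian hypercontractivity. Since $\mathbb EP_K=0$ and $\mathbb EP_K^2=v_K$, Taylor's formula gives

$$
|\mathbb E\tilde g-1|\le n^{-3/2+o(1)},\qquad\bigl\|\sqrt{\tilde g}-1-\alpha P_K/2\bigr\|_2\le n^{-1+o(1)}.
$$

Using $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$, we deduce

$$
\chi:=\bigl\|\sqrt g-\sqrt{\tilde g}\bigr\|_2\le\frac\alpha{2\sqrt{K!}}+n^{-1+o(1)}.
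$$

Let $U=\prod_ig(\mu^\top X_i)=e^L$ and $\tilde U=\prod_i\tilde g(\mu^\top X_i)$. We have $2\,\mathbb E\sqrt{g\tilde g}=1+\mathbb E\tilde g-\chi^2$. Independence and Bernoulli's inequality then give

$$
\mathbb E\bigl(\sqrt U-\sqrt{\tilde U}\bigr)^2=1+(\mathbb E\tilde g)^n-2\bigl(\mathbb E\sqrt{g\tilde g}\bigr)^n\le\frac{T_n^2}{K!}+n^{-1/2+o(1)} .
$$

Now $K!$ exceeds every power of $\log n$, whereas $T_n$ is polylogarithmic. By the Cauchy–Schwarz inequality, $\mathbb E|U-\tilde U|=o(1/T_n)$ uniformly over such $\theta$. Hence

$$
\int_{t\le T_n}|U-\tilde U|\,d\pi_0=o_P(n^{-1/2}).
$$

When $\max_i\|X_i\|\le R$, the distribution $\tilde\pi$ is proportional to $\mathbf 1\{t\le T_n\}\tilde U\pi_0$. On that event,

$$
\mathrm{TV}(\pi,\tilde\pi)\le\pi(t>T_n)+\frac1Z\int_{t\le T_n}|U-\tilde U|\,d\pi_0 .
$$

The event has high probability by (9), and both terms tend to zero in probability by Lemma 3. $\square$
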